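# What sequencing is worth: sharp thresholds for optimization by mutagenesis

Claude

*Autonomous unpublished manuscript*

## Abstract

Genetic variants are often made by mutating a parent at random, and sequencing is needed to learn which variant was measured. We ask how many additional assays it takes to optimize without sequencing. For arbitrary bounded landscapes on sequences of length $n$, we show that minimax regret drops from one to zero at $e^{Cn}$ assays when mutants are sequenced, where $C$ is the Shannon capacity of mutagenesis. Without sequencing the drop is just as sharp, but it occurs at $e^{En}$ assays with $E>C$. At low mutation rates the cost is a factor of about $e^2$ per expected mutation. For two-letter alphabets we evaluate $E$ as an elliptic integral, show that $E/C$ is unbounded, and determine the regret exponent at every exponential budget.

## 1 Introduction

In many design problems the experimenter selects a distribution over candidates and cannot build a chosen candidate exactly. Tonner et al. (2019) formalized this as stochastic sampling Bayesian optimization. Their main application is mutagenesis, where one chooses a parent sequence and a mutation rate and then measures a random mutant. The goal is the library with the highest expected fitness.

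Their algorithms update on the pair $(x_t,y_t)$ of a mutant and its measurement. In the laboratory these come from separate experiments: an assay gives $y_t$ and a sequencing read gives $x_t$. The read is optional, because $y_t$ alone is an unbiased measurement of the library's value. Directed evolution is often run without it (James et al., 2024). How much does it save?

We answer this question for unstructured landscapes. For every alphabet and mutation rate, we prove that both experiments have a sharp threshold and that the two thresholds differ. For two letters, a mutation rate $\mu$ and $\rho=1-2\mu$, their exponents are

$$
C=\int_0^\infty\Big(1-\sqrt{1-\tfrac{\rho^2}{1+y^2}}\Big)\frac{dy}{\sqrt{y^2+1}},
\qquad
E=\int_0^\infty\Big(1-\sqrt{1-\tfrac{\rho^2}{1+y^2}}\Big)\frac{dy}{\sqrt{y^2+\rho^4}}. \tag{1}
$$

The first integral expands to $\sum_{k\ge1}\rho^{2k}/(2k(2k-1))$, the capacity of the binary symmetric channel. Giving up sequencing replaces a $1$ by $\rho^4$.

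## 2 Background

**Stochastic sampling.** Tonner et al. (2019) state a regret bound under a Gaussian process prior. It contains the factor $\sqrt{|D|\pi^*}$, where $D$ is the search space and $\pi^*$ is the largest sampling probability. For mutagenesis over $q$ letters, $|D|\pi^*=(q(1-\mu))^n$. The same feedback is studied for arbitrary bounded objectives under the name *mediator feedback*. There, Eldowa et al. (2024) obtain cumulative regret of order $\sqrt{\mathcal C\,T\log N}+\log N$ for $N$ distributions with $\chi^2$-capacity $\mathcal C$. For mutagenesis $\mathcal C+1\ge(1+(q-1)\rho^2)^n$, with $\rho$ as in Section 3. Both bounds become informative only at budgets exponentially larger than $e^{Cn}$.

**Hidden outcomes.** Oliveira et al. (2019) analyze Bayesian optimization with uncertain inputs. Kirschner and Krause (2019) treat hidden and observed realizations of a random context, and obtain upper bounds of the same order for both. Eldowa et al. (2024) show, for a particular family of distributions, that their capacity bound is unattainable under linear bandit feedback. These works do not locate a threshold for mutagenesis. Its $q^n$ libraries are linearly independent, so dimension-based linear bandit bounds require $q^n$ assays. Van Doornmalen et al. (2026) give tight uniform learning bounds on the cube for low-degree and sparse objectives.

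**Linear functionals.** That importance sampling needs a sample size exponential in the relative entropy is due to Chatterjee and Diaconis (2018). Our threshold $C$ is an instance of this principle, and we include it as the baseline. Pairing a linear estimator with a least favorable perturbation follows Donoho (1994). Polyanskiy et al. (2017) combine that duality with complex analysis to solve noisy population recovery, the closest problem in technique. Their unknown is a distribution and their target is one of its atoms. Ours is a bounded function, and the target is the maximizer of its smoothed version.

**Commuting operators.** Our two-letter result rests on the spectrum of the joint law of the Hamming weights of two correlated strings. Ordentlich et al. (2019) study the entries of this matrix. We analyze its spectrum by finding a tridiagonal matrix that commutes with it, following the strategy Slepian (1978) used for discrete prolate sequences.

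## 3 Optimization via unsequenced samples

Fix $q\ge2$ and $0<\mu<1-1/q$. Let $D=\mathbb Z_q^n$, and let $|x|$ count the nonzero letters of $x$. The library with parent $s\in D$ is

$$
\pi(x\mid s)=(1-\mu)^{n-|x-s|}\big(\mu/(q-1)\big)^{|x-s|}.
$$

Put $\rho=1-q\mu/(q-1)$ and $\tau=\rho^2$. For $w\in\mathbb C$, let $M_w=(wI+(1-w)U)^{\otimes n}$, where every entry of the $q\times q$ matrix $U$ is $1/q$. Then $M_wM_{w'}=M_{ww'}$. Under a landscape $f:D\to[0,1]$, library $s$ has expected fitness $g(s)=(M_\rho f)(s)$.

In an *assay*, the learner chooses $s_t$ and a mutant $x_t\sim\pi(\cdot\mid s_t)$ is drawn. The learner sees $y_t\in[0,1]$, whose law depends only on $x_t$ and has mean $f(x_t)$. A *read* reveals $x_t$ for any one earlier assay. The learner may therefore screen first and sequence only the hits. After $T$ assays and at most $S$ reads, all chosen adaptively, it recommends a parent $\hat s$. The minimax regret is

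$$
r_n(T,S)=\inf_{\text{learner}}\ \sup_{f,\ \text{assay laws}}\ \mathbb E\big[\max_s g(s)-g(\hat s)\big].
$$

Offering further mutation rates in $[\mu,1-1/q]$ changes nothing, since such a library is a mixture of libraries of rate $\mu$. Throughout, $T=\lceil e^{an}\rceil$ for a fixed $a>0$, logarithms are natural, and $n\to\infty$.

### 3.1 Locating the thresholds

The capacity of one site is

$$
C=\log q+(1-\mu)\log(1-\mu)+\mu\log\frac{\mu}{q-1}.
$$

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to the uniform distribution on $D$. A *profile* of length $n$ is a vector $v=(v_0,\dots,v_n)$, and it defines the function $\bar v(x)=v_{|x|}$. Let $1_j$ be the indicator of $\{|x|=j\}$, and define positive definite matrices

$$
W_{ij}=\langle 1_i,1_j\rangle,\qquad K_{ij}=\langle1_i,M_\tau1_j\rangle .
$$

Their norms are $\|v\|_W=\|\bar v\|$ and $\|v\|_K=\|M_\rho\bar v\|$. They measure how visible a perturbation $\bar v$ is with and without sequencing.

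Write $b_{n,t}$ for the probability vector of $\mathrm{Bin}(n,t)$, and put $b=b_{n,\mu}$. Then $(M_\rho\bar v)(0)=b\cdot v$. A sequence of real profiles of increasing lengths $n$ is *admissible* if $\|v\|_\infty\le1$ and $|b\cdot v|\ge e^{-o(n)}$. Define

$$
E=\sup_{\text{admissible sequences}}\ \limsup\ -\tfrac1n\log\|v\|_K^2 . \tag{2}
$$

For explicit bounds, set $d_t=(1+(q-1)t)/q$, $\kappa_t=|1-t|/q$ and

$$
\psi(t)=\inf_{\xi>0}\Big[(1-\mu)\log\big(d_t+(q-1)\kappa_t\xi\big)+\mu\log\big(d_t+(q-2)\kappa_t+\kappa_t/\xi\big)\Big].
$$

**Theorem 3.1.** *For every $q\ge2$ and $0<\mu<1-1/q$:*

- **(a)** *If $a>C$, then $r_n(T,T)\le e^{-\Omega(n)}$. If $a<C$, then $r_n(T,T)\to1$.*
- **(b)** *If $a>E$, then $r_n(T,0)\le e^{-\Omega(n)}$. If $a<E$, then $r_n(T,S)\to1$ whenever $S\le e^{o(n)}$.*
- **(c)** *$C<C-\psi(\tau)\le E\le C+\psi(1/\tau)$ and $E<\log q$. As $\mu\to0$, $E=C+2\mu+O(\mu^{3/2})$.*
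- **(d)** *If $a<C-\psi(\tau)$ and $S\le e^{\sigma n}$ for some $\sigma<C$, then $r_n(T,S)\to1$.*

Part (d) shows that the trade between reads and assays is discontinuous. Any shortfall in the exponent of the read budget raises the assay exponent by at least the fixed amount $|\psi(\tau)|$.

The upper bounds come from a nonadaptive design.

> **Algorithm 1: spectral estimation of library values**
>
> **Data:** $Q=K$ (no reads) or $Q=W$ (all reads), with orthonormal eigenpairs $(\lambda_k,v^k)$.
>
> 1. Set $u=\sum_{k:\,T\lambda_k\ge1}(b\cdot v^k)\,v^k/\lambda_k$.
> 2. Assay $T$ independent uniform parents.
> 3. For each $z\in D$, set $Z_t(z)=y_t\,(M_\rho\bar u)(s_t-z)$ if $Q=K$, and $Z_t(z)=y_t\,\bar u(x_t-z)$ if $Q=W$.
> 4. Form $L=\lceil8\log(q^nT)\rceil$ groups of $\lfloor T/L\rfloor$ assays. Return the $z$ that maximizes the median of the group means of $Z_t(z)$.

The thresholds are unchanged if each library must be sampled in batches of size $e^{o(n)}$, since one draw per batch suffices. They also govern cumulative regret. Above the threshold, exploring briefly and then committing gives $o(T)$. Below it the cumulative regret is $(1-o(1))T$, because one could recommend a uniformly random $s_t$.

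The hard landscapes in part (b) consist of a shell of fit sequences around a hidden parent, plus an exponentially small ripple. After mutation, the ripple cancels enough of the shell's signal to hide the parent.

### 3.2 Solving the two-letter case

For $h\in[0,2]$ and $\tau\le w<1$, define

$$
\Lambda(h)=\int_0^\infty\Big(1-\sqrt{\tfrac{y^2+h}{y^2+1}}\Big)\frac{dy}{\sqrt{y^2+\tau^2}},
\qquad
p_h(w)=\frac{1-h/(1-w^2)}{w+\sqrt{\tau^2+h\,\frac{w^2-\tau^2}{1-w^2}}}.
$$

For $h\le1-\rho^2$, put $I(h)=\int_\rho^{\sqrt{1-h}}p_h(w)\,dw$.

**Theorem 3.2.** *Let $q=2$. Then $E=\Lambda(1-\rho^2)$, as in (1). Moreover, for every $a>0$,*

$$
\lim_{n\to\infty}-\frac1n\log r_n(T,0)=\min_{0\le h\le1-\rho^2}\Big\{I(h)+\tfrac12\big(a-\Lambda(h)\big)_+\Big\}. \tag{3}
$$

The elementary integral

$$
\int_0^\infty\frac{dy}{(1+y^2)\sqrt{y^2+\tau^2}}=\frac{\operatorname{arccosh}(1/\tau)}{\sqrt{1-\tau^2}} \tag{4}
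$$

gives $E=(1+O(\rho^2))\,\rho^2\log(\sqrt2/\rho)$ as $\rho\to0$, whereas $C\sim\rho^2/2$. So no fixed power of the sequenced budget suffices without sequencing.

This conclusion also holds for DNA. Landscapes that only distinguish purines from pyrimidines embed the two-letter problem in the case $q=4$ with the same $\rho$, and there $C\sim3\rho^2/2$.

Our lower bounds use pass/fail assays. Over a range of rates they extend to the additive noise of Tonner et al. (2019).

**Proposition 3.3.** *Let $q=2$ and $1/5\le\mu<1/2$. Suppose there are no reads and $y_t=f(x_t)+\epsilon_t$, with independent centered Gaussian noise of fixed variance $\sigma_y^2\ge0$. The minimax regret tends to $0$ if $a>E$ and to $1$ if $a<E$.*

## 4 Numerical comparison

The table evaluates (1) by its series in $\rho^2/(1+y^2)$. The proofs do not use these values. Testing every parent has exponent $\log2=0.693$.

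| Mutation rate $\mu$ | 0.05 | 0.10 | 0.20 | 0.25 | 0.40 |
|---|---|---|---|---|---|
| With sequencing, $C$ | 0.495 | 0.368 | 0.193 | 0.131 | 0.020 |
| Without sequencing, $E$ | 0.571 | 0.491 | 0.351 | 0.281 | 0.079 |
| $E/C$ | 1.2 | 1.3 | 1.8 | 2.1 | 3.9 |

## 5 Conclusion

Sequencing saves exponentially many assays at every mutation rate. Even without it, one needs exponentially fewer assays than there are parents.

These are worst-case results, and a structured prior can lower both budgets. For $q>2$ we have proved that the threshold is sharp and have bounded it, but we have not evaluated (2) in closed form. With exactly Gaussian noise and $\mu<1/5$, we do not claim that $E$ is optimal.

## References

- S. Chatterjee and P. Diaconis. The sample size required in importance sampling. *Ann. Appl. Probab.*, 2018.
- D. L. Donoho. Statistical estimation and optimal recovery. *Ann. Statist.*, 1994.
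- J. van Doornmalen, M. Molina, V. Verdugo and J. Verschae. Tight $L_\infty$ sample complexity for low-degree and sparse Boolean polynomials. arXiv:2606.17319, 2026.
- K. Eldowa, N. Cesa-Bianchi, A. M. Metelli and M. Restelli. Information capacity regret bounds for bandits with mediator feedback. arXiv:2402.10282, 2024.
- K. Gröchenig. *Foundations of Time-Frequency Analysis*. Birkhäuser, 2001.
- J. James, S. Towers, J. Foerster and H. Steel. Optimisation strategies for directed evolution without sequencing. *PLoS Comput. Biol.*, 2024.
- J. Kirschner and A. Krause. Stochastic bandits with context distributions. *NeurIPS*, 2019.
- R. Oliveira, L. Ott and F. Ramos. Bayesian optimisation under uncertain inputs. *AISTATS*, 2019.
- O. Ordentlich, Y. Polyanskiy and O. Shayevitz. A note on the probability of rectangles for correlated binary strings. arXiv:1909.01221, 2019.
- Y. Polyanskiy, A. T. Suresh and Y. Wu. Sample complexity of population recovery. arXiv:1702.05574, 2017.
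- D. Slepian. Prolate spheroidal wave functions, Fourier analysis, and uncertainty V: the discrete case. *Bell Syst. Tech. J.*, 1978.
- P. D. Tonner, D. V. Samarov and A. G. Kusne. Designing over uncertain outcomes with stochastic sampling Bayesian optimization. arXiv:1911.02106, 2019.

## A Appendix

### A.1 Precursors

The first two lemmas apply the standard median-of-means and change-of-measure arguments.

**Lemma 1.** *Let $\Delta=\max_k|b\cdot v^k|\min\{1,(T\lambda_k)^{-1/2}\}$. Algorithm 1 has expected regret at most $O(n)\Delta+1/T$.*

*Proof.* Let $F_j(z)\in[0,1]$ be the average of $f$ on the sphere of radius $j$ about $z$. Then $g(z)=b\cdot F(z)$. The functions $\bar u$ and $M_\tau\bar u$ are constant on spheres about $0$, and each $x_t$ is uniform. Hence, for either choice of $Q$,

$$
\mathbb EZ_t(z)=(Qu)\cdot F(z),\qquad \mathbb EZ_t(z)^2\le u^\top Qu\le(n+1)T\Delta^2 .
$$

The bias is at most $\|Qu-b\|_1\le\sqrt{n+1}\,\|Qu-b\|_2\le(n+1)\Delta$.

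For large $n$, each group has at least $T/(2L)$ assays. By Chebyshev's inequality, its mean is within $2\sqrt{2L(n+1)}\,\Delta$ of its expectation with probability at least $3/4$. By Hoeffding's inequality, the median violates this bound with probability at most $e^{-L/8}\le q^{-n}/T$. Take a union bound over $z$ and use $L=O(n)$. ∎

**Lemma 2.** *Let $0<\eta\le1/2$, let $f$ take values in $[\eta/2,1-\eta/2]$, and let $g=M_\rho f$. Then*

$$
r_n(T,S)\ge\max g-\eta-\|g-\eta\|-\frac{\max g-\min g}{\eta}\sqrt{2T\|g-\eta\|^2+2S\|f-\eta\|^2}.
$$

*If $S=0$, it suffices that $f$ take values in $[0,1]$ and $g$ in $[\eta/2,1-\eta/2]$.*

*Proof.* Fix a learner and use Bernoulli assays. Let $\mathbb P_z$ be the law of the transcript under $f_z=f(\cdot-z)$, and write $g_z=g(\cdot-z)$. Let $\mathbb P_*$ be the law under the constant landscape $\eta$. We bound $\mathrm{KL}(\mathbb P_*\|\mathbb P_z)$ by the chain rule and the inequality $\mathrm{KL}\le\chi^2$.

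An assay at $s$ contributes at most $4\eta^{-2}(g_z(s)-\eta)^2$.

Now consider a read of an assay with parent $s$ and outcome $1$. Given the transcript so far, the unread mutant has law $\pi(x\mid s)$ under $\mathbb P_*$ and $\pi(x\mid s)f_z(x)/g_z(s)$ under $\mathbb P_z$. The read contributes at most

$$
\sum_x\pi(x\mid s)\frac{(f_z(x)-g_z(s))^2}{f_z(x)g_z(s)}\le\frac4{\eta^2}\sum_x\pi(x\mid s)(f_z(x)-\eta)^2 .
$$

Outcome $0$ gives the same bound, using $1-f_z$ and $1-g_z$.

Since $\mathbb P_*$ does not depend on $z$, the divergence averaged over uniform $z$ is at most $4\eta^{-2}(T\|g-\eta\|^2+S\|f-\eta\|^2)$. Also,

$$
\mathbb E_z\,g_z(\hat s)\le\mathbb E_*\,g_z(\hat s)+(\max g-\min g)\,\mathrm{TV}(\mathbb P_*,\mathbb P_z).
$$

The first term averages to $\langle g,1\rangle\le\eta+\|g-\eta\|$. Pinsker's and Jensen's inequalities bound the average of the second. ∎

**Lemma 3.** *Suppose real profiles $u$ satisfy $-o(1)\le u_j\le1+o(1)$ uniformly in $j$, $b\cdot u\to1$, and $T\|u\|_K^2+S\|u\|_W^2\to0$. Then $r_n(T,S)\to1$.*

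*Proof.* Lemma 2 with $f=\eta+(1-2\eta)\bar u$ gives $\liminf r_n\ge1-2\eta$. Let $\eta\to0$. ∎

**Lemma 4.** *If $j/n\to\mu$, then $W_{jj}=e^{-nC+o(n)}$, and $\langle1_j,M_t1_j\rangle\le e^{-nC+n\psi(t)+o(n)}$ for $t\in\{\tau,1/\tau\}$.*

*Proof.* The first claim is Stirling's formula. For $|x|=j$ and any $\xi>0$,

$$
\sum_{|x'|=j}|M_t(x,x')|\le\sum_{x'}|M_t(x,x')|\,\xi^{|x'|-j}=\big(d_t+(q-1)\kappa_t\xi\big)^{n-j}\big(d_t+(q-2)\kappa_t+\kappa_t/\xi\big)^j .
$$

Multiply by $W_{jj}$ and optimize over $\xi$. ∎

### A.2 General alphabets

An admissible profile may improve a library by only $e^{-o(n)}$, while Lemma 3 needs an improvement close to one. We close this gap by superposing shifts and modulations, as in the reproducing formulas of time-frequency analysis (Gröchenig, 2001).

**Lemma 5.** *Let $v$ be a complex profile of length $n+\ell$. For $0\le k\le\ell$ and real $\omega$,*

$$
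\big\|(e^{ij\omega}v_{j+k})_{j=0}^n\big\|_K\le e^{n|\omega|/\rho}\,(\sqrt q/\rho)^{\ell}\,\|v\|_K .
$$

*Proof.* The shifted profile is obtained from $\bar v$ by fixing the last $\ell$ letters to a word of weight $k$. Undoing $M_\rho$ on these sites multiplies the norm by at most $\rho^{-\ell}$. Fixing them multiplies it by at most $q^{\ell/2}$.

Modulation acts on functions as $V^{\otimes n}$, where $V=\mathrm{diag}(1,e^{i\omega},\dots,e^{i\omega})$. On one site, $M_\rho VM_\rho^{-1}=I+M_\rho(V-I)M_\rho^{-1}$ has norm at most $1+|\omega|/\rho$. Operator norms multiply under tensor products. ∎

Fix $0<\delta<1-1/q-\mu$, set $\gamma=\delta\mu(1-\mu)/2$, and define the profile

$$
\varphi=(n+1)\int_{\mu-\gamma}^{\mu+\gamma}b_{n,t}\,dt .
$$

Its entry $\varphi_j$ is the probability that a $\mathrm{Beta}(j+1,n-j+1)$ variable lies within $\gamma$ of $\mu$. So $0\le\varphi_j\le1$, and $b\cdot\varphi\to1$ by Chebyshev's inequality. Since $\mu+\gamma<1-1/q$, Hoeffding's inequality gives $\|\varphi\|_W^2\le b_{n,1-1/q}\cdot\varphi\le e^{-\Omega(n)}$.

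**Lemma 6 (amplification).** *There are $c_0=c_0(q,\mu)$ and $\varepsilon=\varepsilon(\mu,\delta)>0$ such that the following holds for large $n$. Let $N=n+\lceil\delta n\rceil$, and let $v$ be a real profile of length $N$ with $\|v\|_\infty\le1$ and $b_{N,\mu}\cdot v\ge e^{-\varepsilon N}$. Then some real profile $u$ of length $n$ satisfies*

$$
\|u-\varphi\|_\infty\le e^{-\varepsilon n},\qquad\|u\|_K\le e^{c_0\delta n}\|v\|_K .
$$

*Proof.* Put $\ell=N-n$, $b'=b_{N,\mu}$ and $\beta=b'\cdot v$. Extend all vectors by zero. Then

$$
\beta\varphi_j=\sum_{k\in\mathbb Z}\varphi_j\,b'_{j+k}\,v_{j+k}. \tag{5}
$$

We first truncate the shifts. Let $X\sim\mathrm{Bin}(n,t)$ and $X'\sim\mathrm{Bin}(N,\mu)$ be independent, with $|t-\mu|\le\gamma$. The mean of $X'-X$ is $\mu\ell+(\mu-t)n$, which lies in $[\gamma n,\ell-\gamma n]$. By Hoeffding's inequality, the terms of (5) with $k\notin[0,\ell]$ have total absolute value at most

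$$
(n+1)\max_t\Pr\big(X'-X\notin[0,\ell]\big)\le2(n+1)e^{-2\gamma^2n/3}.
$$

Next we truncate the frequencies. Fourier inversion gives

$$
b_{n,t}(j)=\frac1{2\pi}\int_{-\pi}^{\pi}(1-t+te^{-i\omega})^ne^{ij\omega}\,d\omega,
\qquad
|1-t+te^{-i\omega}|^2=1-4t(1-t)\sin^2\tfrac\omega2 .
$$

Restricting the integrals that represent $\varphi$ and $b'$ to $|\omega|\le\delta$ gives real vectors $\tilde\varphi$ and $\tilde b$. They differ from the originals by $e^{-\Omega(n)}$ in every entry. Define

$$
u_j=\beta^{-1}\tilde\varphi_j\sum_{k=0}^{\ell}\tilde b_{j+k}\,v_{j+k}.
$$

By (5) and the two truncations, $\|u-\varphi\|_\infty\le\beta^{-1}e^{-c_1n}$ for some $c_1=c_1(\mu,\delta)>0$. Take $\varepsilon=\min\{\delta,c_1/3\}$. The first claim follows from $\beta^{-1}\le e^{2\varepsilon n}$.

The profile $u$ is a superposition of the profiles in Lemma 5 with $|\omega|\le2\delta$. The total absolute weight is at most $(n+1)(\ell+1)/\beta$. This gives the second claim with $c_0=3+2/\rho+\log(\sqrt q/\rho)$. ∎

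**Proof of Theorem 3.1.**

*Parts (a) and (d).* For $Q=W$, we have $\Delta=\max_jb_j\min\{1,(TW_{jj})^{-1/2}\}$. Let $a>C$. Then $TW_{jj}$ is exponentially large for $j/n$ in a fixed neighborhood of $\mu$, and $b_j$ is exponentially small outside it. Lemma 1 gives the upper bound.

Let $u$ be the indicator of $|j-\mu n|\le n^{2/3}$. Then $b\cdot u\to1$. Lemma 4 and the triangle inequality give

$$
\|u\|_W^2\le e^{-nC+o(n)},\qquad\|u\|_K^2\le e^{-n(C-\psi(\tau))+o(n)}. \tag{6}
$$

At $t=\tau$, the expression defining $\psi$ vanishes at $\xi=1$. Its derivative there is $\kappa_\tau((1-\mu)(q-1)-\mu)>0$, so $\psi(\tau)<0$. Lemma 3 now gives (d) and the lower bound in (a).

*Part (b).* Take $Q=K$, and suppose $\Delta\ge e^{-o(n)}$ along a subsequence. For the maximizing $k$, the profiles $\min\{1,(T\lambda_k)^{-1/2}\}v^k$ are admissible and have squared $K$-norm at most $1/T$. Hence $a\le E$. For $a>E$, therefore, $\Delta\le e^{-\Omega(n)}$ and Lemma 1 applies.

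Now let $a<a'<E$. Choose $\delta$ as above with $2c_0\delta<a'-a$, and take $\varepsilon$ from Lemma 6. By (2), some profile $v^\circ$ of some length $n_0$ has

$$
\|v^\circ\|_\infty\le1,\qquad b_{n_0,\mu}\cdot v^\circ\ge e^{-\varepsilon n_0},\qquad\|v^\circ\|_K^2\le e^{-a'n_0}.
$$

On $\mathbb Z_q^N$, multiply copies of $\bar v^\circ$ placed on $\lfloor N/n_0\rfloor$ disjoint blocks. Average the product over all permutations of the sites and of the nonzero letters at each site. This group fixes $0$, commutes with $M_\rho$, and has the spheres as its orbits. The average is thus a profile $v$ with

$$
\|v\|_\infty\le1,\qquad b_{N,\mu}\cdot v\ge e^{-\varepsilon N},\qquad\|v\|_K^2\le e^{-a'(N-n_0)}.
$$

For every large $n$, Lemma 6 gives $u$ with $T\|u\|_K^2\to0$ and $\|u-\varphi\|_\infty\le e^{-\varepsilon n}$. In particular, $\|u\|_W\le e^{-\Omega(n)}$. Lemma 3 completes the proof of (b).

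*Part (c).* The profiles in (6) are admissible, so $E\ge C-\psi(\tau)>C$.

Given an admissible sequence, let $j$ maximize $b_j|v_j|$. Both factors are at least $e^{-o(n)}$, so $j/n\to\mu$. By Cauchy–Schwarz,

$$
W_{jj}^2v_j^2=\langle M_\rho\bar v,M_{1/\rho}1_j\rangle^2\le\|v\|_K^2\,\langle1_j,M_{1/\tau}1_j\rangle .
$$

Lemma 4 yields $E\le C+\psi(1/\tau)$. Taking $\xi=\sqrt\mu$ gives $\psi(\tau)\le-2\mu+O(\mu^{3/2})$ and $\psi(1/\tau)\le2\mu+O(\mu^{3/2})$, which proves the expansion.

It remains to show $E<\log q$. Consider an admissible sequence with $\|v\|_K^2\le e^{-a'n}$, and the polynomials

$$
P_v(w)=(M_w\bar v)(0).
$$

The triangle inequality, and Cauchy–Schwarz applied to $M_w=M_{w/\rho}M_\rho$, give respectively

$$
|P_v(w)|\le\Big(\frac{|1+(q-1)w|+(q-1)|1-w|}{q}\Big)^n,
\qquad
|P_v(w)|\le\|v\|_K\Big(1+(q-1)\frac{|w|^2}{\rho^2}\Big)^{n/2}.
$$

The first base is smooth near $w=\rho$ and attains its minimum, $1$, there. So on a small circle $|w-\rho|=\epsilon$ we have $\frac1n\log|P_v|\le c\epsilon^2$. On the third of this circle where $\operatorname{Re}w\le\rho-\epsilon/2$, the second bound gives $\frac1n\log|P_v|\le\frac12(\log q-a')-c'\epsilon$. The constants $c,c'>0$ depend only on $q$ and $\mu$.

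Since $\log|P_v|$ is subharmonic and $|P_v(\rho)|\ge e^{-o(n)}$, we obtain $a'\le\log q-2c'\epsilon+4c\epsilon^2$. A small fixed $\epsilon$ gives $E<\log q$. ∎

### A.3 Two letters

Let $q=2$ and $n\ge2$. Now $P_v(w)=b_{n,(1-w)/2}\cdot v$, and $v\mapsto P_v$ is a bijection onto the polynomials of degree at most $n$. Write $A=w^2-\tau^2$ and $B=1-w^2$. Define symmetric tridiagonal matrices by

$$
v^\top J_\pm v=\sum_{j=1}^nj(n+1-j)(v_j\pm v_{j-1})^2,\qquad J=J_++\tau^2J_- .
$$

**Lemma 7.** *$JK=KJ$, and $P_{Jv}=\mathcal LP_v$, where*

$$
\mathcal LP=B\big[AP''-2(n-1)wP'+n(n-1)P\big]+2nP-2(1-\tau^2)wP' .
$$

*Proof.* Put $t=(1-w)/2$ and $\alpha_j=j(n+1-j)(v_j-v_{j-1})$, with $\alpha_0=\alpha_{n+1}=0$. The differentiation rule for Bernstein polynomials gives

$$
t(1-t)\frac{dP_v}{dt}=\frac1{n+1}\sum_{j=0}^{n+1}\alpha_j\,b_{n+1,t}(j).
$$

The $t$-derivative of the right side is $\sum_j(\alpha_{j+1}-\alpha_j)b_{n,t}(j)=-P_{J_-v}$. This is the classical fact that $J_-$ acts as the Legendre operator $-(BP')'$.

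The matrix $J_+$ is conjugate to $J_-$ under $v_j\mapsto(-1)^jv_j$, which sends $P(w)$ to $w^nP(1/w)$. So $J$ acts on monomials by

$$
w^k\mapsto\big[(n-k)(n-k+1)+\tau^2k(k+1)\big]w^k-(n-k)(n-k-1)w^{k+2}-\tau^2k(k-1)w^{k-2}.
$$

This equals $\mathcal Lw^k$.

If $P_v=\sum_kc_kw^k$, then every Walsh coefficient of $\bar v$ of degree $k$ equals $c_k/\binom nk$. The monomials are therefore orthogonal for the form $K$, and $w^k$ has squared norm $\tau^k/\binom nk$. Symmetry of $\mathcal L$ for this form reduces to the identity

$$
(n-k)(n-k-1)\,\frac{\tau^{k+2}}{\binom n{k+2}}=\tau^2(k+2)(k+1)\,\frac{\tau^k}{\binom nk}.
$$

Hence $KJ=J^\top K=JK$. ∎

The entries of $J$ next to the diagonal are nonzero, so $J$ has simple spectrum. Its orthonormal eigenvectors $v^k$ are therefore eigenvectors of $K$. Write $Jv^k=n^2h_kv^k$, $Kv^k=\lambda_kv^k$ and $P_k=P_{v^k}$. The three-term recurrence shows that $P_k(1)=v^k_0\ne0$. Also $|P_k|\le\|v^k\|_\infty\le1$ on $[-1,1]$.

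We have $J_++J_-=2\,\mathrm{diag}(2j(n-j)+n)$ and $J=(1-\tau^2)J_++\tau^2(J_++J_-)$. Therefore

$$
2\tau^2/n<h_k\le1+2/n\le2 . \tag{7}
$$

The first inequality is strict because no nonzero vector supported on $\{0,n\}$ lies in the kernel of $J_+$.

**Lemma 8.** *The polynomial $P_k$ has no zero in $[\tau,1]$. Uniformly in $k$ and in $w_1,w_2\in[\tau,1]$,*

$$
\frac1n\log\frac{P_k(w_2)}{P_k(w_1)}=\int_{w_1}^{w_2}p_{h_k}(w)\,dw+o(1).
$$

*Proof.* Let $h=h_k$ and $\zeta=P_k'/(nP_k)$. The equation $\mathcal LP_k=n^2hP_k$ becomes $\mathcal R[\zeta]=0$, where

$$
\mathcal R[\zeta]=A\zeta^2-2w\zeta+1-\frac hB+\frac1n\Big(A\zeta'-\frac{2wA\zeta}B+\frac{1+w^2}B\Big).
$$

We claim that, for a constant $c=c(\tau)$,

$$
-c/\sqrt B<\zeta<1/w\qquad\text{on }(\tau,1). \tag{8}
$$

Evaluating the eigenvalue equation at $w=1$ gives $\zeta(1)=(2-nh)/(2(1-\tau^2))$, which is less than $1$ by (7). So (8) holds near $1$. For the two barriers we compute

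$$
\mathcal R[1/w]=-\Big(1-\frac1n\Big)\frac{\tau^2}{w^2}-\frac{h-2\tau^2/n}{B}<0,
$$

and, for large $c\ge2$,

$$
\mathcal R\big[-c/\sqrt B\big]\ge\frac{c^2A+2cw\sqrt B-h}{B}\ge\frac{2c\tau(1-\tau^2)-2}{B}>0 .
$$

Move left from $1$, and suppose $\zeta$ first meets a barrier $\chi$ at a point of $(\tau,1)$. At that point $A(\zeta-\chi)'/n=-\mathcal R[\chi]$. For the upper barrier this gives $(\zeta-\chi)'>0$, although $\zeta<\chi$ to the right. The lower barrier gives the opposite contradiction. Thus $\zeta$ cannot blow up and (8) holds. Both barriers are integrable, so $\log|P_k|$ is bounded on $(\tau,1]$ and $P_k(\tau)\ne0$ as well.

Let $R=\sqrt{\tau^2+hA/B}$. The roots of $Ap^2-2wp+1-h/B$ are $p_h=(w-R)/A$ and $p^+=(w+R)/A$. On any compact subinterval of $(\tau,1)$, the functions $\zeta$, $p_h$ and $p_h'$ are bounded uniformly in $n$ and $h\in[0,2]$. There, $\mathcal R[\zeta]=0$ gives

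$$
(\zeta-p_h)'=n(p^+-\zeta)(\zeta-p_h)+O(1),\qquad p^+-\zeta\ge\frac wA-\frac1w\ge\tau^2 .
$$

Integrating leftward from the right endpoint $w_*$ of the subinterval yields

$$
|\zeta(w)-p_h(w)|=O\big(e^{-n\tau^2(w_*-w)}+1/n\big).
$$

Finally, $|\zeta|$ and $|p_h|$ are $O(B^{-1/2})$ on $(\tau,1)$, uniformly, by (8) and the definition of $p_h$. Hence $\max_k\int_\tau^1|\zeta-p_{h_k}|\,dw\to0$. ∎

The same domination shows that integrals of $p_h$ are continuous in $h$.

**Lemma 9.** *Uniformly in $k$, $\lambda_k=e^{-n\Lambda(h_k)+o(n)}$.*

*Proof.* The zeroth row of $Kv^k=\lambda_kv^k$ reads $2^{-n}P_k(\tau)=\lambda_kP_k(1)$. By Lemma 8, it suffices to prove that $\log2+\int_\tau^1p_h\,dw=\Lambda(h)$.

Substitute $w^2=\tau^2\cos^2\vartheta+\sin^2\vartheta$ and $y=\tau\cot\vartheta$. Then $A/B=\tan^2\vartheta$ and $w\,dw/A=\cot\vartheta\,d\vartheta$, so

$$
p_h\,dw=\Big(1-\frac Rw\Big)\cot\vartheta\,d\vartheta=\Big(\cos\vartheta-\sqrt{\tfrac{y^2+h}{y^2+1}}\Big)\frac{d\vartheta}{\sin\vartheta}.
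$$

Add $\log2=\int_0^{\pi/2}(1-\cos\vartheta)\,d\vartheta/\sin\vartheta$, and use $d\vartheta/\sin\vartheta=-dy/\sqrt{y^2+\tau^2}$. ∎

**Lemma 10.** *Fix $m\in(\tau,1)$. For each $n$, some $k$ has $|P_k(m)|\ge1/(n+1)$. Along any sequence with $|P_k(m)|\ge e^{-o(n)}$, we have $h_k\to1-m^2$.*

*Proof.* Parseval's identity gives $\sum_kP_k(m)^2=\|b_{n,(1-m)/2}\|_2^2\ge1/(n+1)$, which proves the first claim.

For the second, let $h$ be a limit point of $h_k$. Since $|P_k|\le1$, Lemma 8 gives $\int_m^wp_h\le0$ for all $w\in[\tau,1]$. The point $m$ is interior, so $p_h(m)=0$. This means $h=1-m^2$. ∎

**Proof of Theorem 3.2.** Put $h_*=1-\rho^2$. Note that $b\cdot v^k=P_k(\rho)$ and $\rho\in(\tau,1)$.

*The threshold.* Lemma 10 with $m=\rho$ provides an admissible sequence of eigenvectors with $h_k\to h_*$. Lemma 9 gives $E\ge\Lambda(h_*)$.

Conversely, take an admissible sequence. We have $b\cdot v=\sum_kP_k(\rho)\,(v\cdot v^k)$, with $|P_k(\rho)|\le1$ and $|v\cdot v^k|\le\sqrt{n+1}$. So for some $k$, both factors are at least $e^{-o(n)}$ in absolute value. Then $h_k\to h_*$, and

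$$
\|v\|_K^2\ge\lambda_k(v\cdot v^k)^2\ge e^{-n\Lambda(h_*)-o(n)}.
$$

Thus $E=\Lambda(h_*)$.

*The upper bound on regret.* Let $\Phi(h)$ be the continuous function minimized in (3). Consider the $k$th term of $\Delta$. If $h_k\le h_*$, Lemma 8 and $|P_k(\sqrt{1-h_k})|\le1$ give $|P_k(\rho)|\le e^{-nI(h_k)+o(n)}$. By Lemma 9, the term is at most $e^{-n\Phi(h_k)+o(n)}$. If $h_k>h_*$, it is at most $e^{-n\Phi(h_*)+o(n)}$, because $\Lambda$ is decreasing and $I(h_*)=0$.

Since $\min\Phi\le\Phi(h_*)<a/2$, the term $1/T$ in Lemma 1 is negligible. Hence $r_n(T,0)\le e^{-n\min\Phi+o(n)}$.

*The lower bound on regret.* Take $h\in(0,h_*]$ with $\Phi(h)<a/2$. Choose $k$ by Lemma 10 with $m=\sqrt{1-h}$, and set

$$
v=\pm\tfrac1{16}\min\{1,(T\lambda_k)^{-1/2}\}\,v^k .
$$

Choose the sign so that $G=\|M_\rho\bar v\|_\infty$ is the maximum of $M_\rho\bar v$. Lemmas 8–10 give $G\ge|b\cdot v|=e^{-n\Phi(h)+o(n)}$. Lemma 2 with $\eta=1/2$ and $f=1/2+\bar v$ gives

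$$
r_n(T,0)\ge G/2-T^{-1/2}\ge e^{-n\Phi(h)-o(n)}.
$$

Letting $h$ approach a minimizer of $\Phi$ proves (3). ∎

### A.4 Gaussian noise

**Proof of Proposition 3.3.** The noise multiplies the second-moment bound in Lemma 1 by at most $1+\sigma_y^2$. So the upper bound is unchanged.

Put $E'=\log(2/(1+\tau))$, so that $\sum_x\pi(x\mid s)^2=e^{-nE'}$. We check that $E<E'$ for $\tau\le9/25$, that is, for $\mu\ge1/5$. The integrand of $E$ in (1) is the product of $(1-\sqrt{1-\tau/(1+y^2)})/\tau$ and $\tau/\sqrt{y^2+\tau^2}$. Both factors increase with $\tau$, while $E'$ decreases. At $\tau=9/25$, convexity and (4) give

$$
E\le\big(1-\sqrt{1-\tau}\big)\frac{\operatorname{arccosh}(1/\tau)}{\sqrt{1-\tau^2}}<0.37<E' .
$$

Let $a<E$, and take $f=\eta+(1-2\eta)\bar u$ with $u$ from the proof of Theorem 3.1(b). Draw $\tilde f(x)\sim\mathrm{Bernoulli}(f(x))$ independently for all $x$, and let $\tilde g=M_\rho\tilde f$. Then

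$$
T\,\mathbb E\|\tilde g-\eta\|^2\le T\|u\|_K^2+Te^{-nE'}\to0 .
$$

Hoeffding's inequality gives $\Pr(\|\tilde g-g\|_\infty>1/n)\le2^{n+1}\exp(-2e^{nE'}/n^2)\to0$. We can therefore fix realizations with $T\|\tilde g-\eta\|^2\to0$ and $\|\tilde g-g\|_\infty\to0$.

Lemma 2 with $S=0$ shows that every learner has regret at least $1-2\eta-o(1)$ on some translate of $\tilde f$. These landscapes take values in $\{0,1\}$, so their Bernoulli assays are noiseless evaluations. Gaussian noise cannot help, since the learner could add it to noiseless values. Let $\eta\to0$. ∎
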